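# Rank Constraints under Selection Bias: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranks of covariance submatrices are a basic tool for finding latent causal structure. Dai et al. (2025) state that, in a linear Gaussian model subject to any number of linear selections, these ranks are generically given by t-separation in a selection-augmented graph. We show that the statement is false in this generality: three variables and two truncations violate it on an open set of parameters. We then give a short proof for every list of selection mechanisms for which it holds on all graphs. Such a list has at most one arbitrary nondegenerate selection, together with any number of Gaussian stabilizing selections. The proof observes that the arbitrary selection changes a single scalar, and that a polynomial vanishing on an interval vanishes everywhere. For several arbitrary selections we give a corrected graph. Its t-separations always bound the rank, and they determine it generically for interval selection with Gaussian noise.

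## 1 Introduction

Causal discovery often concerns variables that can only be measured indirectly. In linear Gaussian models, such variables reveal themselves through covariance submatrices of low rank, which Sullivant et al. (2010) characterized by t-separation. Data, however, are often collected selectively, and selection generally destroys Gaussianity.

Dai et al. (2025) proposed an extension of t-separation to selected data. Their main theorem allows any number of linear selections, each with its own noise distribution and admissible set. Their argument, the only one we know, passes from pointwise Gaussian selection to general admissible sets, and then to general noise.

Is there a simpler proof? **The theorem as stated cannot be proved, because it is false** (Example 1). We therefore determine exactly which selection mechanisms make it true, and give a short proof for all of them.

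- **A short proof (Theorem 1).** The criterion holds for one arbitrary nondegenerate selection together with any number of stabilizing selections. One polynomial identity handles every noise distribution and admissible set.
- **Its exact scope (Theorem 2).** For every other list of mechanisms, the criterion fails generically on some graph.
- **A corrected criterion (Theorem 3).** For any number of selections, a valid bound is obtained by adding common parents to certain selection nodes. The bound is attained.

As in Dai et al. (2025), the external input is the t-separation theorem for unselected data. Everything concerning selection is proved here.

In §2 we recall the stated criterion and refute it. In §3 we state our results, and in §4 we draw a consequence for the one-factor model. Limitations are discussed in §5. Appendix A contains the proofs and Appendix B reviews related work.

**Notations on matrices.** $M_{A,B}$ is the submatrix of $M$ with rows $A$ and columns $B$. An $r$-minor is the determinant of an $r\times r$ submatrix, and the $0$-minor is $1$.

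**Notations on graphs.** In a directed acyclic graph (DAG) $\mathcal G$, the set $\operatorname{an}_{\mathcal G}(A)$ consists of $A$ and all its ancestors. Deleting the nodes $C$ gives $\mathcal G-C$.

## 2 Motivation

We recall the two rank criteria in §2.1 and test the second on a small example in §2.2.

### 2.1 Preliminaries on Rank Constraints

A linear Gaussian model on $\mathcal G$ is $X=\Lambda X+E$. The matrix $\Lambda$ is supported on the edges, and $E$ is Gaussian with positive diagonal covariance $\Phi$. We write $\mu$ and $\Sigma$ for the mean and covariance of $X$. A property holds *generically* if it fails only on a Lebesgue null set of parameters.

**Definition 1 (t-separation).** The pair $(C,D)$ t-separates $(A,B)$ if
$$\operatorname{an}_{\mathcal G-C}(A\setminus C)\cap\operatorname{an}_{\mathcal G-D}(B\setminus D)=\varnothing .$$
Let $t_{\mathcal G}(A,B)$ be the least value of $|C|+|D|$ over such pairs.

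**Proposition 1 (Sullivant et al., 2010, Theorem 2.8).** *In a linear Gaussian model on a DAG $\mathcal G$, any node sets $A,B$, possibly overlapping, satisfy $\operatorname{rank}\Sigma_{A,B}\le t_{\mathcal G}(A,B)$. Equality holds for generic $(\Lambda,\Phi)$.*

A linear selection configuration $\mathcal S$ has $k$ responses
$$Y_i=Z_i+\epsilon_i,\qquad Z_i=\beta_i^\top X .$$
Here $\beta_i$ has a prescribed nonempty support $V_i$, and the noises $\epsilon_i$ are independent of each other and of $X$. A sample is kept when $Y_i\in\mathcal Y_i$ for every $i$, where $\mathcal Y_i\subsetneq\mathbb R$. We call $(\epsilon_i,\mathcal Y_i)$ the *mechanism* of selection $i$.

The covariance of $X$ after selection is $\Sigma^{(\mathcal S)}$. The selection-augmented graph $\mathcal G^{(\mathcal S)}$ adds each $Y_i$ to $\mathcal G$ as a child of $V_i$. Theorem 1 of Dai et al. (2025) asserts that, for all $A,B\subseteq X$, generically
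$$\operatorname{rank}\Sigma^{(\mathcal S)}_{A,B}=\rho,\qquad\text{where }\ \rho:=t_{\mathcal G^{(\mathcal S)}}(A\cup Y,\,B\cup Y)-k. \tag{1}$$

### 2.2 Ranks under Two Selections: a Counterexample

**Example 1 (A fork truncated at both ends).** Let $X_0,E_1,E_2$ be independent standard Gaussians, and let $X_i=X_0+E_i$ for $i=1,2$. Take $Y_i=X_i$ and $\mathcal Y_i=(-1,1)$. The augmented graph is
$$Y_1\leftarrow X_1\leftarrow X_0\rightarrow X_2\rightarrow Y_2 .$$

Let $A=\{X_0,X_1\}$ and $B=\{X_0,X_2\}$. The pair $(\{X_0,Y_2\},\{Y_1\})$ t-separates $(A\cup Y,B\cup Y)$. Every separating pair must cover the three shared nodes $X_0,Y_1,Y_2$. Hence $\rho=3-2=1$.

After selection, $X_1$ and $X_2$ are still independent given $X_0$, and they have the same conditional mean $g(X_0)$. Therefore, with all moments taken after selection,
$$\Sigma^{(\mathcal S)}_{A,B}=\begin{pmatrix}\operatorname{Var}X_0&\operatorname{Cov}(X_0,g(X_0))\\ \operatorname{Cov}(X_0,g(X_0))&\operatorname{Var}g(X_0)\end{pmatrix}.$$
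The function $g$ is continuous and tends to $\pm1$ at $\pm\infty$, so it is not affine. The selected $X_0$ has a positive density on $\mathbb R$. By the strict Cauchy–Schwarz inequality, **the rank is $2$**.

The determinant is continuous in the coefficients, variances, means and endpoints. So (1) fails on an open set, whether or not the means are held at zero. ∎

A variant can be checked in closed form. With $\mathcal Y_i=\{-1,1\}$, the selected law of $(X_1,X_2)$ is proportional to $e^{x_1x_2/3}$, and $X_0$ given this pair is $\mathcal N((X_1+X_2)/3,\,1/3)$. Putting $c=\tanh(1/3)$ gives
$$\det\Sigma^{(\mathcal S)}_{A,B}=\det\begin{pmatrix}(5+2c)/9&(1+c)/3\\(1+c)/3&c\end{pmatrix}=\frac{c^2+3c-1}{9}\approx0.0075 .$$

Example 1 also locates the error in the earlier proof. Its Step 2 writes $\Sigma^{(\mathcal S)}_{A,B}$ as $\operatorname{Cov}(X\mid Y)_{A,B}$ plus a correction, and claims that the correction cannot raise the rank. Here the first term is $\operatorname{diag}(1/3,0)$, while the sum is invertible. Its Step 3 has a separate gap, present even for $k=1$. It takes $\mathbb E[X\mid Y]$ to be affine in $Y$, which generally fails for non-Gaussian noise.

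## 3 Corrected Rank Constraints

We classify mechanisms in §3.1, determine when (1) holds in §3.2, and treat several arbitrary selections in §3.3.

### 3.1 Selection Weights

A mechanism affects $X$ only through the weight that it places on each value of $Z_i$.

**Definition 2 (Selection weight).** The weight of selection $i$ is the measure
$$\nu_i(U)=\int_{\mathcal Y_i}\mathbb P(y-\epsilon_i\in U)\,dy .$$
Here $dy$ is Lebesgue measure if $\mathcal Y_i$ has positive length, and counting measure if it is finite and nonempty. Any other nonzero measure on $\mathcal Y_i$ with uniformly bounded mass on unit intervals is also allowed. In every case, $\nu_i$ inherits this bound.

In the Lebesgue case, $\nu_i$ has density $w_i(z)=\mathbb P(z+\epsilon_i\in\mathcal Y_i)$. By Bayes' rule, selection multiplies the density of $X$ by $w_i(Z_i)$ and renormalizes. Singular weights are read in the same way: a vector $(Z_i)$ with Gaussian density $p$ receives the law proportional to $p(z)\prod_i\nu_i(dz_i)$. In either case, *the law of $X$ given the selected $Z_i$ is unchanged*.

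**Definition 3 (Stabilizing and degenerate selections).** Selection $i$ is *stabilizing* if $\nu_i$ is proportional to $\mathcal N(y_i,\tau_i)$ for some $y_i$ and some $\tau_i>0$. It is *degenerate* if $\nu_i$ is proportional to a point mass or to Lebesgue measure.

A stabilizing selection is equivalent to taking $\epsilon_i\sim\mathcal N(0,\tau_i)$ and $\mathcal Y_i=\{y_i\}$. A degenerate selection either fixes $Z_i$ exactly or does nothing. Truncation to an interval, probit selection and logistic selection are neither stabilizing nor degenerate.

Unless stated otherwise, the mechanisms are fixed and genericity refers to $(\Lambda,\Phi,\mu,\beta)$.

### 3.2 Graphical Criterion with One Arbitrary Selection

**Theorem 1 (Graphical criterion).** *Suppose all selections but at most one are stabilizing. For every DAG, all supports $V_i$ and all $A,B\subseteq X$,*
$$\operatorname{rank}\Sigma^{(\mathcal S)}_{A,B}\le\rho$$
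*at every parameter value. If no selection is degenerate, equality holds generically.*

The proof is in Appendix A.1. The arbitrary selection affects the covariance only through the selected variance $v$ of its $Z_i$, so every minor is a polynomial in $v$. Stabilizing selections already produce an interval of values of $v$, and on that interval Proposition 1 applies. The minors that vanish there vanish for all $v$.

The hypotheses on the mechanisms cannot be weakened.

**Theorem 2 (Exact scope).** *Fix $k$ mechanisms. If one is degenerate, or at least two are non-stabilizing, then there are a DAG, supports $V_i$ and sets $A,B$ for which (1) fails generically.*

### 3.3 Graphical Criterion with Several Arbitrary Selections

Several non-stabilizing selections affect ranks as though their noises were correlated. We record this in the graph.

**Definition 4 (Coupled graph).** Partition the non-stabilizing responses into *blocks*, according to the connected components of the subgraph of $\mathcal G^{(\mathcal S)}$ induced on $\operatorname{an}(Y)$. For each block $J$ with $|J|\ge2$, add $|J|$ new source nodes, each a parent of every response in $J$. Call the resulting DAG $\mathcal G^+$, and put
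$$\rho^+=t_{\mathcal G^+}(A\cup Y,\,B\cup Y)-k .$$

**Theorem 3 (Corrected criterion).** *Whenever the selected covariance is defined, $\operatorname{rank}\Sigma^{(\mathcal S)}_{A,B}\le\rho^+$. Equality holds generically in each of the following cases.*

*(a) Every block is a singleton and no selection is degenerate. In this case $\rho^+=\rho$.*

*(b) Every non-stabilizing selection has Gaussian noise of positive variance and a bounded interval as its admissible set, and the endpoints are counted among the parameters.*

By (b), no smaller bound is valid for all non-stabilizing mechanisms. The gap between $\rho$ and $\rho^+$ can be arbitrarily large.

**Example 2 (The selected spider).** Consider the last graph in Table 1 of Dai et al. (2025). It has large groups $A,B$ of independent variables and three groups of responses. The parents of $L$ are $A$, those of $R$ are $B$, and those of $C$ are $A\cup B$. The table gives $\rho=|C|$.

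With selections as in (b), all responses form one block. By Steps 1 and 2 in Appendix A.3, $\rho^+$ is the rank of $\operatorname{Cov}(A,Z)\,H\operatorname{Cov}(Z,B)$ for a generic symmetric $H$, where the covariances are unselected. For large $A,B$, this is the rank of $H_{L\cup C,\,R\cup C}$, namely $|C|+\min(|L|,|R|)$. ∎

## 4 Consequences for the One-factor Model

Proposition 3 of Dai et al. (2025) uses (1) to read conditional independence among latent variables from ranks among their measurements. It also fails under two truncations.

Make the variables of Example 1 latent, and give each $X_j$ two noisy measurements $O_j,O_j'$ with nonzero loadings. The measurement errors are independent of the selection. So the selected covariance between $\{O_0,O_1,O_1'\}$ and $\{O_0',O_2,O_2'\}$ is $P\,\Sigma^{(\mathcal S)}_{A,B}\,Q^\top$, where the loading matrices $P,Q$ have full column rank. Its rank is $2$. Yet $X_1$ and $X_2$ are independent given $X_0$ in the selected data, so that proposition predicts rank $1$.

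Deductions from (1) remain valid under the equality conditions of Theorem 1 or Theorem 3(a).

## 5 Conclusion and Limitations

The criterion (1) holds on all graphs exactly when no selection is degenerate and at most one is non-stabilizing. In that range it follows from the Gaussian case by a one-variable polynomial identity. Beyond that range, the coupled graph gives a sharp upper bound.

Our upper bounds need no genericity. The equalities in Theorems 1 and 3(a) count the mean of $X$ as a parameter; for centered $X$, the same proofs apply with the admissible sets shifted generically. We do not determine the exact generic rank for every fixed collection of interacting mechanisms, such as several noiseless truncations. We also do not assess the effect of the discrepancy on finite-sample tests.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

We show that the rank is at most $\rho$ in Steps 1–3, and that it is generically equal to $\rho$ in Step 4.

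**Step 1: Stabilizing selections.** Suppose first that all selections are stabilizing. Then selection conditions on a value of $Y$ in a linear Gaussian model on $\mathcal G^{(\mathcal S)}$. Let $\widetilde\Sigma$ be the covariance of $(X,Y)$ in that model. The conditional covariance is a Schur complement, so
$$\operatorname{rank}\operatorname{Cov}(X\mid Y)_{A,B}=\operatorname{rank}\widetilde\Sigma_{A\cup Y,\,B\cup Y}-k. \tag{A.1}$$
By Proposition 1, this is at most $\rho$, with equality for generic $(\Lambda,\Phi,\beta,\tau)$. Rescaling $Y_i$ replaces $(\beta_i,\tau_i)$ by $(c\beta_i,c^2\tau_i)$ and changes no rank. Hence equality also holds generically at each fixed $\tau$.

**Step 2: One selection changes one number.** Now let one selection be arbitrary, with $Z=b^\top X$ and weight $\nu$. Apply the stabilizing selections first. They leave $X\sim\mathcal N(\mu',\Gamma)$, where, summing over those selections,
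$$\Gamma^{-1}=\Sigma^{-1}+\sum_i\frac{\beta_i\beta_i^\top}{\tau_i},\qquad \mu'=\Gamma\Big(\Sigma^{-1}\mu+\sum_i\frac{y_i\beta_i}{\tau_i}\Big).$$
Put $s=b^\top\Gamma b>0$ and $\gamma=\Gamma b/s$. The residual $X-\gamma Z$ is uncorrelated with $Z$, hence independent of it. Reweighting $Z$ preserves this independence and the law of the residual. So if $v$ is the selected variance of $Z$,
$$\Sigma^{(\mathcal S)}=\Gamma(v):=\Gamma+(v-s)\gamma\gamma^\top. \tag{A.2}$$

**Step 3: A polynomial identity.** Replacing $\nu$ by a stabilizing weight of variance $\tau$ gives $v=s\tau/(s+\tau)$, which ranges over $(0,s)$. By Step 1, every $(\rho+1)$-minor of $\Gamma(v)_{A,B}$ vanishes on this interval. These minors are polynomials in $v$, so they vanish for every $v$. This proves the upper bound.

**Step 4: Genericity.** Fix generic $(\Lambda,\Phi,\beta)$. By Step 1, some $\rho$-minor of $\Gamma(v)_{A,B}$ is a nonzero polynomial, so only finitely many values of $v$ lower the rank. This polynomial does not depend on $\mu$, while $m=b^\top\mu'$ is a nonconstant affine function of $\mu$. By Fubini's theorem, it suffices to show that $v$ is a nonconstant analytic function of $m$.

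The selected law of $Z$ is proportional to $e^{mz/s}e^{-z^2/(2s)}\nu(dz)$. Its mean is $\kappa'(m/s)$ and its variance is $v=\kappa''(m/s)$, where
$$\kappa(t)=\log\int e^{tz}e^{-z^2/(2s)}\,\nu(dz)$$
is analytic on $\mathbb R$. If $\kappa''$ is constant, then $e^{-z^2/(2s)}\nu(dz)$ is proportional to a Gaussian law or a point mass. So $\nu$ is a multiple of a point mass, or has density $e^{q(z)}$ for a polynomial $q$ of degree at most two. The bound on the mass of unit intervals forces $q$ to be constant or strictly concave. Thus $\nu$ is either degenerate, which is excluded, or stabilizing, which Step 1 covers. ∎

### A.2 Proof of Theorem 2

We use one or two of the mechanisms. Each of the others acts on its own isolated variable, which changes neither side of (1).

**Step 1: A degenerate mechanism.** If $\nu_1$ is proportional to a point mass, take $X_1\to Y_1$ and $A=B=\{X_1\}$. If it is proportional to Lebesgue measure, take $X_1\to Y_1\leftarrow X_2$ with $A=\{X_1\}$ and $B=\{X_2\}$. In both cases the rank is $0$ and $\rho=1$.

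**Step 2: Two non-stabilizing mechanisms.** Let $\nu_1,\nu_2$ be nondegenerate and non-stabilizing. Take the graph and sets of Example 1, so $\rho=1$. By rescaling $X_1$ and $X_2$, we may assume $Z_i=X_i$.

The selected laws form an exponential family with base measure $dx_0\,\nu_1(dx_1)\,\nu_2(dx_2)$. Hence $\Delta=\det\Sigma^{(\mathcal S)}_{A,B}$ is analytic on the connected set of all $(\Lambda,\Phi,\mu)$. It suffices to find one point where $\Delta\ne0$.

Let $F_i(m)=\int e^{-(z-m)^2/2}\nu_i(dz)$. Both $F_i$ and $F_i'$ are bounded. The mean of $\mathcal N(m,1)$ reweighted by $\nu_i$ is $u_i(m)=m+F_i'(m)/F_i(m)$. By Step 4 of A.1, $u_i$ is analytic and not affine, so we can choose $m_i$ with $u_i''(m_i)\ne0$. Set
$$X_i=m_i+\lambda X_0+E_i\qquad(i=1,2),$$
with $X_0,E_1,E_2$ independent standard Gaussians.

After selection, $X_0$ has density proportional to $e^{-x^2/2}F_1(m_1+\lambda x)F_2(m_2+\lambda x)$. Given $X_0$, the variables $X_1,X_2$ are independent with means $u_i(m_i+\lambda X_0)$. Put
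$$r_i(t)=u_i(m_i+t)-u_i(m_i)-u_i'(m_i)\,t,\qquad R_i=r_i(\lambda X_0).$$
One row operation and one column operation give
$$\Delta=\operatorname{Var}(X_0)\operatorname{Cov}(R_1,R_2)-\operatorname{Cov}(R_1,X_0)\operatorname{Cov}(X_0,R_2).$$

The function $F_i(m_i+t)\,r_i(t)$ vanishes to second order at $0$ and grows at most linearly. It is therefore bounded in absolute value by a constant times $t^2$, and dominated convergence applies as $\lambda\to0$. The law of $X_0$ tends to $\mathcal N(0,1)$, and $r_i(\lambda x)/\lambda^2\to u_i''(m_i)x^2/2$. Under that law $\operatorname{Var}(X_0^2)=2$ and $\operatorname{Cov}(X_0,X_0^2)=0$. Thus
$$\Delta/\lambda^4\longrightarrow\tfrac12\,u_1''(m_1)\,u_2''(m_2)\ne0 .\qquad∎$$

### A.3 Proof of Theorem 3

Steps 1–3 repeat the proof of Theorem 1 with a matrix in place of $v$. Steps 4 and 5 prove (b).

**Step 1: Selection changes one matrix.** Apply the stabilizing selections, obtaining $X\sim\mathcal N(\mu',\Gamma)$. Let $N$ index the $n$ remaining selections. Write $Z_N=MX$ and $S=M\Gamma M^\top$. Let $\mathcal H$ be the space of symmetric $n\times n$ matrices whose entries vanish between different blocks, and put
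$$\Gamma[H]=\Gamma-\Gamma M^\top HM\Gamma\qquad(H\in\mathcal H).$$

Different components of $\operatorname{an}(Y)$ depend on disjoint sets of noises, and each selection involves only one component. The components therefore stay independent under any of the selections. In particular, $S$ and the selected covariance $S'$ of $Z_N$ both lie in $\mathcal H$.

Let $S^\dagger$ be the pseudoinverse of $S$. Since $\ker S=\ker M^\top$, the residual $X-\Gamma M^\top S^\dagger Z_N$ is independent of $Z_N$. As in (A.2),
$$\Sigma^{(\mathcal S)}=\Gamma\big[S^\dagger(S-S')S^\dagger\big]. \tag{A.3}$$

**Step 2: The upper bound.** Consider linear Gaussian models on $\mathcal G^+$ with the same $(\Lambda,\Phi,\beta)$ and the same stabilizing variances. The new sources allow $Y_N-Z_N$ to have any positive definite covariance $\Omega\in\mathcal H$. In such a model,
$$\operatorname{Cov}(X\mid Y)=\Gamma\big[(S+\Omega)^{-1}\big].$$
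The matrices $(S+\Omega)^{-1}$ fill an open subset of $\mathcal H$. By (A.1) and Proposition 1 for $\mathcal G^+$, the $(\rho^++1)$-minors of $\Gamma[H]_{A,B}$ vanish on this subset, and hence on all of $\mathcal H$. With (A.3), this proves the upper bound.

For generic $(\Lambda,\Phi,\beta)$, the same comparison and the rescaling in A.1 show that some $\rho^+$-minor is a nonzero polynomial $p$ on $\mathcal H$. Fix such parameters. It remains to show that selection generically avoids the zeros of $p$.

**Step 3: Singleton blocks.** In case (a), $S=\operatorname{diag}(s_i)$ is invertible, so $m=M\mu'$ is an affine function of $\mu$ onto $\mathbb R^n$. The argument of $\Gamma[\cdot]$ in (A.3) is diagonal, with entries $(s_i-v_i(m_i))/s_i^2$. By Step 4 of A.1, each entry is a nonconstant analytic function of its own $m_i$. The image therefore contains an open box, so $p$ becomes a nonzero analytic function of $\mu$. This proves (a).

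**Step 4: Interactions within a block.** In case (b), all responses may be taken Gaussian before selection. Let $T$ be their covariance, and let
$$K=(T^{-1})_{N,N}=\big(S+\operatorname{diag}(\tau_i)_{i\in N}\big)^{-1}\in\mathcal H .$$
We claim that generically $K_{ij}\ne0$ for distinct $i,j$ in one block.

By Proposition 1, an entry of $T$ is generically nonzero exactly when the two responses share an ancestor. So $i$ and $j$ are joined by a chain of nonzero entries of $T$. The principal submatrix on a shortest chain is tridiagonal with nonzero adjacent entries, so the corner entry of its inverse is nonzero. That entry is the limit of $K_{ij}$ as the noise variances off the chain tend to infinity. Thus $K_{ij}$ is a nonzero rational function of $(\Lambda,\Phi,\beta,\tau)$. By rescaling, it is generically nonzero at each fixed $\tau$, as claimed.

Let $W\in\mathcal H$ be the selected covariance of $Y_N$. Regressing $X$ on $Y_N$ gives $\Sigma^{(\mathcal S)}=\Gamma[K-KWK]$. Since $W\mapsto K-KWK$ is an affine bijection of $\mathcal H$, the polynomial $f(W)=p(K-KWK)$ is nonzero.

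**Step 5: Generic intervals.** Write $\mathcal Y_i=(y_i,y_i+a_i)$ for $i\in N$. After selection, $Y_N-y$ has density proportional to
$$G(z)=\exp\big(\theta^\top z-\tfrac12z^\top Kz\big)\quad\text{on }\ \textstyle\prod_i(0,a_i),$$
where $\theta$ is an invertible affine function of $y$. So $f(W)$ is analytic in $(\theta,a)$. Suppose that it vanishes identically. We derive a contradiction, which proves (b).

*Reduction to the corners.* Let $I_0,I_i,I_{ij}$ be the integrals of $G$, $z_iG$ and $z_iz_jG$ over the box. Then $W_{ij}=(I_0I_{ij}-I_iI_j)/I_0^2$. Hence $Q(I)=I_0^{2\deg f}f(W)$ is a homogeneous polynomial in these integrals. The integrals are entire in $\theta$, so $Q(I)=0$ also holds for complex $\theta$.

Add $\omega_i=2\pi\ell\sqrt{-1}/a_i$ to each $\theta_i$, and let the integer $\ell$ tend to infinity. For smooth $\psi$, integration by parts in each variable and the Riemann–Lebesgue lemma give
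$$\prod_i(-\omega_i)\int\psi(z)\,e^{\omega^\top z}\,dz\ \longrightarrow\sum_{\xi\in\{0,1\}^n}(-1)^{\sum_i\xi_i}\,\psi(a_1\xi_1,\dots,a_n\xi_n).$$
By homogeneity, $Q$ vanishes at the moments of the signed measure that gives the corner $(a_i\xi_i)_i$ the mass
$$\prod_i\eta_i^{\xi_i}\prod_{i<j}q_{ij}^{\xi_i\xi_j},\qquad \eta_i=-e^{\theta_ia_i-K_{ii}a_i^2/2},\quad q_{ij}=e^{-K_{ij}a_ia_j}. \tag{A.4}$$
Here and below, the pairs $i<j$ lie in a common block.

*Freeing the interactions.* Evaluated at these moments, $Q$ is a polynomial $\sum_rP_r(a,\eta)\,q^r$. It vanishes for all $a>0$ and $\eta<0$ when $q$ is given by (A.4). Because $K_{ij}\ne0$, distinct monomials $q^r$ are exponentials of distinct quadratic forms in $a$.

Suppose some $P_r$ is nonzero. Choose $(a,\eta)$ at which none of the nonzero $P_r$ vanishes and their quadratic forms take distinct values. Replace $a$ by $ta$ and let $t\to\infty$. The term with the largest exponent dominates, so the sum cannot vanish. Thus every $P_r$ is zero, and the relation holds with $a,\eta,q$ as independent variables.

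*An open set of covariances.* Set $\eta_i=1$, and take all $a_i$ and $q_{ij}$ near $1$. The masses in (A.4) now normalize to a probability law, whose covariance $\widehat W(a,q)\in\mathcal H$ satisfies $f(\widehat W)=0$. When all $q_{ij}=1$, the $\xi_i$ are independent fair bits, and $\widehat W=\operatorname{diag}(a_i^2/4)$. Varying a single $q_{ij}$ keeps the other off-diagonal entries zero and gives
$$\widehat W_{ij}=a_ia_j\,\frac{q_{ij}-1}{(q_{ij}+3)^2}.$$
So the Jacobian of $(a,q)\mapsto\widehat W$ at the all-ones point is triangular, with diagonal entries $1/2$ and $1/16$. The image contains an open subset of $\mathcal H$. This forces $f=0$, a contradiction. ∎

## B Related Work

**Rank constraints.** The t-separation theorem is due to Sullivant et al. (2010), and Spirtes (2013) extended it to partially nonlinear and cyclic models. The closest work is Dai et al. (2025). The selection model, formula (1), and the Schur complement argument (A.1) for pointwise Gaussian selection all come from that paper. We know of no earlier correction of its main theorem.

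**Covariances after selection.** Equations (A.2) and (A.3) are forms of the classical selection formula of Pearson (1903) and Aitken (1934). Marchetti and Stanghellini (2008) study how truncation distorts linear regression systems. Manjunath and Wilhelm (2012) prove that precision entries involving an untruncated variable are unchanged by truncation. They conjecture that all off-diagonal entries are unchanged when every variable is truncated. In Example 1, the entry between $X_1$ and $X_2$ changes from zero to nonzero. This persists when $X_0$ is also truncated to a wide interval, so that conjecture fails too.

**Ideas used in the proofs.** Replacing a one-dimensional weight by a Gaussian factor with the same effect on the first two moments is familiar from expectation propagation (Minka, 2001). The polynomial identity in A.1 carries rank constraints across such a replacement, even when no Gaussian factor of positive variance matches. Example 1 rests on the known fact that conditional independence need not give zero partial correlation when regressions are nonlinear; see Baba et al. (2004). The corner limit in A.3 is the standard endpoint expansion of a Fourier integral.

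**Causal discovery under selection bias.** Qiu et al. (2026) use derivatives of the log-density, which hard truncation preserves inside the selected region. Those quantities are local, so they are not subject to the covariance distortion shown here.
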